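# ON THE BIAS OF OPTIMAL REPLACEMENT TIMES ESTIMATED FROM CENSORED DATA AND THE LIMITS OF AVERAGING

Claude

*Autonomous unpublished manuscript*

A replacement time is chosen by maximizing an expected gain computed from the product-limit estimate based on $N$ right-censored observations. For smooth distributions and a unique nondegenerate interior optimum at which the gain jumps, we show that this solution has bias $bN^{-2/3}+o(N^{-2/3})$, with $b$ explicit. We deduce a lower bound, sharp including its constant, for all averages of solutions computed from subsamples of a common growing size. If $b\neq0$, averaging reduces the expected loss from $n$ observations from order $n^{-2/3}$ to order $n^{-4/5}$, and no further. Examples show that the asymmetry of the criterion does not determine the sign of the bias, and that censoring can reverse the sign or cancel the leading term.

*Keywords:* optimization, censored data, cube root asymptotics, bias, subsampling

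*Classification:* 62N02, 62G20, 90B25

## 1. INTRODUCTION

A component with lifetime $Y\sim F$ is replaced at failure or at a chosen age $\tau$, whichever comes first. The gain is $A(Y)$ if $Y<\tau$ and $B(\tau)$ otherwise. With $\overline F=1-F$, the task is to maximize

$$\phi_F(\tau)=\int_{[0,\tau)}A\,\mathrm dF+B(\tau)\overline F(\tau-),\qquad \tau\in\boldsymbol T=[t_1,t_2]\subset[0,\infty). \tag{1}$$

Let $\tau^*$ be the optimum, and let $\tau_N$ be the solution obtained when $F$ is estimated from $N$ censored observations. We measure the precision of a decision $\hat\tau$ by its expected loss $\mathcal L(\hat\tau)=\phi_F(\tau^*)-E\phi_F(\hat\tau)$.

Volf [18] proved rates of convergence for estimated optimal values under Lipschitz costs, and left open the rate for the true cost of the estimated decision. He examined the latter by simulating (1) with $A(y)=y/C_1$ and $B(\tau)=\tau/C_2$. This gain has a jump, so his theorems do not cover it. He observed that averages of independent solutions tend to exceed $\tau^*$, and suggested the asymmetric shape of $\phi_F$ as the cause. We determine this bias and use it to find how far averaging can improve his solution.

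The first-order behaviour of such problems is well understood. The error is of order $N^{-1/3}$ and has Chernoff's limit law; see Arunkumar [1] for age replacement and Kim and Pollard [12] in general. This law is symmetric, so it does not reveal the bias.

Bounds on the bias are known in other cube root models, with complete data. Shi, Lu and Song [14] obtained the order $N^{-5/12}$, up to logarithms, for a class of M-estimators. Banerjee, Durot and Sen [2] obtained $o(N^{-1/2})$ for the inverse of isotonic regression. Both papers apply their bounds to averages over disjoint samples. Dai, Song, Barber and Raskutti [6] showed that the worst-case bias of isotonic regression with a smooth, strictly monotone mean is $N^{-2/3}$ up to logarithms. Averaging over overlapping subsamples was studied by Bühlmann and Yu [5]. A lower bound at a given distribution requires the leading term of the bias itself, and we know of no cube root problem in which a nonzero leading term has been computed before.

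Our proof compares (1) with a Poisson problem whose law transforms exactly under translations. Obtaining moments of a maximizer by perturbing the expected maximum is an idea found in Groeneboom [9], Janson [11] and Pimentel [13]. Translation invariance is also used in [6].

Section 2 gives the assumptions and basic estimates. Section 3 treats the Poisson problem and the comparison. Section 4 contains the bias formula (Theorem 1) and the lower bound (Theorem 2). Section 5 returns to the example of [18].

## 2. CENSORED DATA AND THE ESTIMATED CRITERION

Let $Y,Z\ge0$ be independent, with continuous distribution functions $F,G$. Complete data, $G\equiv0$, are allowed. We observe independent copies $O_1,\dots,O_N$ of $(X,\delta)=(\min(Y,Z),1[Y\le Z])$.

Let $R(t)=\#\{i:X_i\ge t\}$, and let $D$ and $D^c$ count the observed failures and censorings. The product-limit estimates are

$$\overline F_N(t)=\prod_{X_i\le t}\Big(1-\frac{\delta_i}{R(X_i)}\Big),\qquad \overline G_N(t)=\prod_{X_i\le t}\Big(1-\frac{1-\delta_i}{R(X_i)}\Big).$$

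They satisfy $\overline F_N(t-)\overline G_N(t-)=R(t)/N$.

Put $\phi=\phi_F$, $\phi_N=\phi_{F_N}$ and $J=B-A$. We assume the following throughout.

**A1.** $A$ and $B$ are $C^3$ on $[0,t_2]$, $J\ge0$ on $\boldsymbol T$, and $\overline F(t_2)\overline G(t_2)>0$.

**A2.** $\phi$ has a unique maximizer $\tau^*$ on $\boldsymbol T$, and it is an interior point.

**A3.** Near $\tau^*$, $F$ is $C^3$ and $G$ is $C^2$, with densities $f,g$. Moreover, $f(\tau^*)>0$, $J(\tau^*)>0$ and $\phi''(\tau^*)<0$.

The function $\phi_N$ is left-continuous and jumps only downwards on $\boldsymbol T$, so it attains its maximum. We let $\tau_N$ be its smallest maximizer and put $\Delta=\tau_N-\tau^*$. Integrals $\int_s^t$ are taken over $[s,t)$, with $\int_t^s=-\int_s^t$.

Fix a closed interval $I_0\subset\boldsymbol T$ around $\tau^*$ on which $F,G$ are smooth as in A3 and $f,J>0$. On $I_0$ put

$$\lambda=f/\overline F,\qquad \lambda_G=g/\overline G,\qquad \rho=B'/(J\lambda).$$

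Then $\phi'=Jf(\rho-1)$, so $\rho(\tau^*)=1$ and $\rho'(\tau^*)<0$. Also $\mathrm d\phi_N=B'\overline F_N\,\mathrm dt+J\,\mathrm d\overline F_N$. Hence, while $R>0$,

$$\mathrm d\phi_N(t)=\frac{J(t)}{\overline G_N(t-)}\Big[\rho(t)\frac{R(t)\lambda(t)}N\,\mathrm dt-\frac{\mathrm dD(t)}N\Big]. \tag{2}$$

We shall use the martingales given by $\mathrm dM=(\mathrm dD-R\lambda\,\mathrm dt)/N$ and $\mathrm dM^c=(\mathrm dD^c-R\lambda_G\,\mathrm dt)/N$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-j})$ for every $j$. We write $\xi\prec x$ if $|\xi|\le x\ln^CN$ w.o.p. for some constant $C$. Whenever we discard an exceptional event inside an expectation, the integrand has bounded second moment, so the error is $O(N^{-j})$ for every $j$.

Bitouzé, Laurent and Massart [3] proved that

$$P\big(\sqrt N\sup\overline G\,|F_N-F|>x\big)\le2.5\,e^{-2x^2+Cx}$$

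with an absolute constant $C$. Together with the Dvoretzky–Kiefer–Wolfowitz inequality, this gives

$$\sup_{[0,t_2]}|F_N-F|+\sup_{[0,t_2]}\big|R/N-\overline F\,\overline G\big|\prec N^{-1/2}. \tag{3}$$

In particular, $1/\overline G_N(t-)\le N/R(t)$ is bounded on $\boldsymbol T$ w.o.p.

**Lemma 1.** Let $\psi$ be predictable on a nonrandom subinterval of $I_0$, with $\sup|\psi|\prec x_N$ for nonrandom $x_N$. Then, uniformly in $s<t$ in that interval,

$$\int_s^t\psi\,\mathrm dM\prec x_N\big(\sqrt{(t-s)/N}+1/N\big).$$

The same holds for $M^c$.

*Proof.* Truncate $\psi$ at $\pm y$, where $y=x_N\ln^CN$. This changes nothing w.o.p. The integral then has jumps at most $y/N$ and predictable variation $O(y^2(t-s)/N)$.

By Bernstein's inequality [15, Appendix B], a martingale starting at zero with jumps at most $c$ and predictable variation at most $v$ stays within $\pm(\sqrt{2vx}+cx)$ with probability at least $1-2e^{-x}$. Apply this with $x=\ln^2N$ between all pairs of points of a grid of mesh $1/N$. The bounds for neighbouring grid points cover endpoints off the grid. □

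**Proposition 1.** $\Delta\prec N^{-1/3}$.

*Proof.* By A2 and A3, $\phi(\tau^*)-\phi(\tau)\ge c(\tau-\tau^*)^2$ on $\boldsymbol T$ for some $c>0$. Therefore

$$c\Delta^2\le(\phi_N-\phi)(\tau_N)-(\phi_N-\phi)(\tau^*).$$

Integration by parts and (3) give $\sup|\phi_N-\phi|\prec N^{-1/2}$, so $\tau_N\in I_0$ w.o.p. On $I_0$, by (2),

$$\mathrm d(\phi_N-\phi)=(\overline F_N-\overline F)J\lambda(\rho-1)\,\mathrm dt-\frac{J}{\overline G_N(t-)}\,\mathrm dM.$$

Lemma 1 now yields $\Delta^2\prec N^{-1/2}\Delta^2+\sqrt{|\Delta|/N}+1/N$, which implies the claim. □

## 3. PRELIMINARY RESULTS

For a two-sided standard Brownian motion $W$, let $\zeta$ be the a.s. unique maximizer of $W(x)-x^2$. It has a bounded symmetric density $p$, and $P(|\zeta|>x)\le Ce^{-cx^3}$ [8]. Put

$$\mu=E\zeta^2=0.26355\ldots,\qquad \gamma=\frac14\int p^2 .$$

The numerical value is from [10]. We also need the identity [9, 11]

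$$E\max_x\,(W(x)-x^2)=3\mu. \tag{4}$$

Maximizers will be compared through the following deterministic fact.

**Lemma 2.** Let $c,d>0$. Let $Q,Q_{-d},Q_0,Q_d$ be functions on an interval, with maximizers $U,U_{-d},U_0,U_d$. Suppose that:

1. $Q_d-Q_0$ and $Q_0-Q_{-d}$ have derivatives at least $cd$;
2. every increment of $Q-Q_0$ over a step of length $h>d$ is smaller than $cdh$ in absolute value.

Then $U_{-d}-d\le U\le U_d+d$ and $|U-U_0|\le U_d-U_{-d}+d$.

*Proof.* If $U>U_d+d$, then $Q_d(U)-Q_d(U_d)>Q(U)-Q(U_d)\ge0$, which is impossible. The lower bound is symmetric. The same argument, using condition 1 alone, gives $U_{-d}\le U_0\le U_d$. □

### 3.1. A Poisson problem

We measure time by $k(t)=\int_{\tau^*}^t\overline G\,\mathrm dF$, which is smoothly invertible on $I_0$. Near zero, define the $C^2$ functions $r,\omega$ by

$$r(k(t))=\rho(t),\qquad \omega(k(t))=\frac{J(t)/\overline G(t)}{J(\tau^*)/\overline G(\tau^*)}.$$

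Put $\alpha=\omega'(0)$, $\beta=-r'(0)>0$ and $\varepsilon=(4/(\beta^2N))^{1/3}$. By Proposition 1 we can fix $C\ge1$ such that $w=N^{-1/3}\ln^CN$ satisfies $|k(\tau_N)|\le w/4$ w.o.p.

Let $\Pi$ be a Poisson process of intensity $N$ on the line. For $|\theta|\le w$ and $|u|\le2w$ define

$$Q_\theta(u)=\int_0^ue^{\alpha s}\Big[r(s-\theta)\,\mathrm ds-\frac{\Pi(\mathrm ds)}N\Big].$$

Let $Q^*_\theta$ be the maximum of $Q_\theta$ on $[\theta-w,\theta+w]$, and let $U_\theta$ be the smallest maximizer there. By stationarity of $\Pi$, the process $Q_\theta(\theta+\cdot)-Q_\theta(\theta)$ has the law of $e^{\alpha\theta}Q_0$. Since $EQ_\theta(\theta)=O(\theta^2)$, we get

$$U_\theta\overset{d}{=}U_0+\theta,\qquad EQ_\theta^*=e^{\alpha\theta}EQ_0^*+O(\theta^2). \tag{5}$$

By the Komlós–Major–Tusnády theorem [7, Section 7.5], a compensated unit Poisson process can be coupled with a Brownian motion so that their distance on $[0,T]$, $T\ge2$, exceeds $C\ln T+x$ with probability at most $Ce^{-cx}$. Apply this on both half-lines and rescale. For each $N$ we obtain a two-sided standard Brownian motion $W$ such that $\widetilde\Pi(u)=\int_0^u(\mathrm ds-\Pi(\mathrm ds)/N)$ satisfies

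$$\sup_{|u|\le w}\big|\widetilde\Pi(u)-\sqrt{\varepsilon/N}\,W(u/\varepsilon)\big|\prec1/N. \tag{6}$$

From now on, $\zeta$ is defined from this $W$.

**Proposition 2.** We have $|U_0|\le w/4$ w.o.p., $E|U_0-\varepsilon\zeta|=O(N^{-2/5})$, and

$$EU_0=\Big(\alpha-\frac{r''(0)}{2r'(0)}\Big)\mu\varepsilon^2+o(N^{-2/3}). \tag{7}$$

*Proof.* Let $V_\theta$ maximize

$$\Gamma_\theta(u)=\sqrt{\varepsilon/N}\,W(u/\varepsilon)-\beta(u-\theta)^2/2$$

on the line. Since $\sqrt{\varepsilon/N}=\beta\varepsilon^2/2$, we have $V_0=\varepsilon\zeta$. Also $V_\theta\overset d=V_0+\theta$.

Write $Q_0(u)=\int_0^ue^{\alpha s}\,\mathrm d\widetilde\Pi+\int_0^ue^{\alpha s}(r(s)-1)\,\mathrm ds$. On $[-w,w]$ the second integral is $-\beta u^2/2+O(w^3)$. Integration by parts shows that the first is $\widetilde\Pi(u)+O(w\sup|\widetilde\Pi|)$, and $\sup|\widetilde\Pi|\prec N^{-2/3}$ by (6). Consequently,

$$\sup_{|u|\le w}|Q_0-\Gamma_0|\prec1/N. \tag{8}$$

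Take $d=N^{-2/5}$. The points $V_0,V_{\pm d}$ lie in $[-w/8,w/8]$ w.o.p. By (8), Lemma 2 applies w.o.p. to $Q_0$ and the family $\Gamma_\theta$, with $c=\beta$. It gives $|U_0|\le w/4$ w.o.p. and

$$E|U_0-V_0|\le E(V_d-V_{-d})+d+o(d)=3d+o(d).$$

Since $U_0-V_0\prec N^{-1/3}$, it follows that $E(U_0-V_0)^2=o(N^{-2/3})$. Using also (4) and (8), we obtain

$$EU_0^2=\mu\varepsilon^2+o(N^{-2/3}),\qquad EQ_0^*=\tfrac32\beta\mu\varepsilon^2+o(N^{-2/3}). \tag{9}$$

This approximation is too coarse to give $EU_0$, so we return to (5). Let $\theta=\pm1/N$ and $\ell(u)=-\int_0^ue^{\alpha s}r'(s)\,\mathrm ds$. As $U_0\in[\theta-w,\theta+w]$ w.o.p., we have w.o.p.

$$Q_\theta^*\ge Q_\theta(U_0)=Q_0^*+\theta\,\ell(U_0)+O(\theta^2).$$

Take expectations and use (5). The two signs of $\theta$ together give

$$E\ell(U_0)=\alpha\,EQ_0^*+O(1/N). \tag{10}$$

Now $\ell(u)=\beta u+\frac12(\alpha\beta-r''(0))u^2+o(u^2)$ and $|U_0|\le w\to0$. Substituting (9) into (10) proves (7). □

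### 3.2. Comparison with the censored sample

**Proposition 3.** The sample and $\Pi$ can be coupled so that $E|k(\tau_N)-U_0|=O(N^{-3/4})$.

*Proof.* Let $I=[t_-,t_+]$, where $k(t_\pm)=\pm w/2$. On $I$ define the random clock

$$K(t)=-\frac w2+\frac1N\int_{t_-}^tR\lambda\,\mathrm ds.$$

By (3), $K'$ is bounded away from zero w.o.p., and

$$\sup_I|K-k|\prec N^{-5/6}. \tag{11}$$

The points of a counting process with a continuous unbounded compensator are mapped by that compensator to a unit Poisson process [4, Chapter II]. Apply this to $D$ on $I$, continued after $t_+$ by an independent unit Poisson process. Divide the resulting points by $N$, shift them by $-w/2$, and add independent Poisson points of intensity $N$ to the left of $-w/2$. This produces a Poisson process $\Pi$ of intensity $N$ whose points in $K(I)$ are the images under $K$ of the failures in $I$.

Next we approximate the weight in (2). Since $R\ge cN$ w.o.p., expanding the logarithm gives

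$$\ln\frac{\overline G_N(t_--)}{\overline G_N(t-)}-\ln\frac{\overline G(t_-)}{\overline G(t)}=\int_{t_-}^t\frac NR\,\mathrm dM^c+O(1/N).$$

By Lemma 1 this is $\prec N^{-2/3}$ uniformly on $I$. Put

$$c_N=\frac{\overline G(\tau^*)}{J(\tau^*)}\cdot\frac{\overline G_N(t_--)}{\overline G(t_-)},\qquad \psi(t)=\frac{c_NJ(t)}{\overline G_N(t-)}-e^{\alpha K(t)},$$

with $\psi=0$ when $R=0$. The factor $c_N$ is known at time $t_-$ and is positive w.o.p. Thus $\psi$ is predictable on $I$. The preceding estimate, (11), and $\omega(u)=e^{\alpha u}+O(u^2)$ give $\sup_I|\psi|\prec N^{-2/3}$.

By (2), w.o.p. on $I$,

$$\mathrm d\big[c_N\phi_N-Q_0(K)\big]=-\psi\,\mathrm dM+\psi(\rho-1)\,\mathrm dK+e^{\alpha K}\big(r(k)-r(K)\big)\,\mathrm dK. \tag{12}$$

Take $d=N^{-3/4}$, and let $s<t$ in $I$ satisfy $h=K(t)-K(s)>d$. By Lemma 1, the first term of (12) contributes

$$\prec N^{-2/3}\sqrt{h/N}\le N^{-19/24}h$$

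to the increment over $[s,t)$. The other two terms contribute $\prec N^{-5/6}h$. Hence, w.o.p., the whole increment is $o(dh)$ uniformly in such $s,t$.

On the other hand, $Q_d-Q_0$ and $Q_0-Q_{-d}$ have derivatives at least $\beta d/2$ for large $N$. For $\theta=0,\pm d$, Proposition 2, (5) and (11) show that w.o.p.

$$U_\theta\in K(I)\subset[\theta-w,\theta+w].$$

Also $\tau_N\in I$ w.o.p. We may therefore apply Lemma 2 on $K(I)$ to $Q=c_N\phi_N\circ K^{-1}$, obtaining

$$|K(\tau_N)-U_0|\le U_d-U_{-d}+d\quad\text{w.o.p.}$$

By (5), the right side has mean $3d$. Now use (11). □

We generate $W$ from its conditional law given $\Pi$, so that Proposition 3 and (6) hold on one probability space.

## 4. MAIN RESULTS

The function $\sigma^2(t)=J(t)^2f(t)/\overline G(t)$ describes the local variance of the estimated criterion. With all functions evaluated at $\tau^*$, put

$$a=\Big(\frac{4\sigma^2}{\phi''^{\,2}}\Big)^{1/3},\qquad \kappa=\frac{2J'}J+\frac{f'}f+\lambda_G-\frac{\phi'''}{2\phi''},\qquad b=\kappa\mu a^2. \tag{13}$$

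### 4.1. Bias of the estimated solution

**Theorem 1.** Under A1–A3,

$$E\tau_N=\tau^*+bN^{-2/3}+o(N^{-2/3}). \tag{14}$$

Moreover, $N^{1/3}(\tau_N-\tau^*)\to a\zeta$ in distribution and with all moments. Consequently,

$$\frac{E\tau_N-\tau^*}{\operatorname{Var}\tau_N}\to\kappa,\qquad N^{2/3}\mathcal L(\tau_N)\to\tfrac12|\phi''(\tau^*)|\,\mu a^2 .$$

*Proof.* Propositions 2 and 3 give $E|k(\tau_N)-\varepsilon\zeta|=O(N^{-2/5})$. This difference is also $\prec N^{-1/3}$, so its $L^j$ norm is $o(N^{-1/3})$ for every $j$.

At $\tau^*$ we have $k'=f\overline G$ and $\beta=|\phi''|/(Jfk')$. Hence $\varepsilon/k'=aN^{-1/3}$. Since $k(\tau_N)=k'\Delta+O(\Delta^2)$, Proposition 1 gives

$$N^{1/3}\Delta/a-\zeta\to0\quad\text{in every }L^j. \tag{15}$$

Expand $k$ one order further and use Proposition 3 and (7):

$$k'E\Delta+\tfrac12k''E\Delta^2=\Big(\alpha-\frac{r''(0)}{2r'(0)}\Big)k'^2\mu a^2N^{-2/3}+o(N^{-2/3}).$$

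Thus $N^{2/3}E\Delta/(\mu a^2)$ tends to

$$\alpha k'-\frac{r''(0)k'}{2r'(0)}-\frac{k''}{2k'}=\frac{J'}J+\lambda_G-\frac{\rho''}{2\rho'}. \tag{16}$$

Differentiating $\phi'=Jf(\rho-1)$ gives $\phi'''/\phi''=2J'/J+2f'/f+\rho''/\rho'$ at $\tau^*$. So (16) equals $\kappa$, which proves (14). The statement about the loss follows from (15) and the bound

$$\big|\phi(\tau)-\phi(\tau^*)-\tfrac12\phi''(\tau^*)(\tau-\tau^*)^2\big|\le C|\tau-\tau^*|^3,\qquad\tau\in\boldsymbol T. \tag{17}$$

□

The limit law is of the classical type [1, 12]; the new assertion is (14). Only the last term of $\kappa$ comes from the asymmetry of $\phi$. The other three sum to $(\ln\sigma^2)'$, so they pull the solution towards the side on which the estimated criterion is noisier.

### 4.2. A sharp lower bound for averaged solutions

Suppose now that $n$ observations are available. For $\mathcal E\subset\{1,\dots,n\}$, let $\tau(\mathcal E)$ be the solution computed from the observations in $\mathcal E$. An *average of order* $N\le n$ is a decision

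$$\bar\tau=\sum_{|\mathcal E|=N}\pi_{\mathcal E}\,\tau(\mathcal E),$$

with nonrandom weights $\pi_{\mathcal E}\ge0$ summing to one. The subsamples may overlap. The *complete* average gives equal weight to all subsets of size $N$.

Theorem 1 gives the bias of every such average. Its variance will be bounded through the Hájek projection $\mathsf P\xi=\sum_{i\le N}(E[\xi\mid O_i]-E\xi)$.

**Lemma 3.** $N^{2/3}\operatorname{Var}(\mathsf P\tau_N)\to\gamma a^2$.

*Proof.* We first find the projection of $\zeta$ on the Wiener integrals. For $\chi\in C_c^\infty$ and real $z$, let $h(x)=-x^2+z\int_0^x\chi$, and let $\zeta_z$ maximize $W+h$.

The quantity $E\max_x(W(x)+h(x-\theta))$ does not depend on $\theta$. It is at least $E[W(\zeta_z)+h(\zeta_z-\theta)]$, with equality at $\theta=0$. Hence $Eh'(\zeta_z)=0$. By the Cameron–Martin formula, this says that

$$E\Big[\big(z\chi(\zeta)-2\zeta\big)\exp\Big(z\int\chi\,\mathrm dW\Big)\Big]=0.$$

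Differentiation at $z=0$ gives $E[\zeta\int\chi\,\mathrm dW]=\frac12\int\chi p$. The projection is therefore $\frac12\int p\,\mathrm dW$, and its variance is $\gamma$.

To transfer this to the sample, put

$$S_N(\chi)=-\sqrt{N/\varepsilon}\int\chi(k(t)/\varepsilon)\,\mathrm dM(t).$$

For large $N$ the integrand is supported in $I$. This variable is a sum of i.i.d. centred functions of the $O_i$, each bounded by $O(N^{-1/3})$. The martingale isometry gives $ES_N(\chi)S_N(\tilde\chi)=\int\chi\tilde\chi$. Since $-\mathrm dM=\mathrm d\widetilde\Pi(K)$ on $I$ w.o.p., integration by parts, (6) and (11) show that $S_N(\chi)-\int\chi\,\mathrm dW\to0$ in probability.

Take an orthonormal basis $(\chi_l)$ of $L^2$ consisting of $C_c^\infty$ functions. Given $\eta>0$, choose $j$ and a function $\Phi$, bounded together with its first two derivatives, such that

$$\|\zeta-\Phi(S)\|_2<\eta,\qquad S=\Big(\int\chi_l\,\mathrm dW\Big)_{l\le j}.$$

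Write $S_N=(S_N(\chi_l))_{l\le j}=\sum_i\xi_i$. By (15), $\limsup\|N^{1/3}\Delta/a-\Phi(S_N)\|_2\le\eta$. Taylor's formula gives

$$E[\Phi(S_N)\mid O_1]=\text{const}+E\nabla\Phi(S_N-\xi_1)\cdot\xi_1+O(|\xi_1|^2).$$

Here $N\operatorname{Cov}\xi_1$ is the identity matrix and $NE|\xi_1|^4\to0$. Hence $\|\mathsf P\Phi(S_N)\|_2\to|E\nabla\Phi(S)|$. By Gaussian integration by parts, this limit is the norm of the projection of $\Phi(S)$ on the Wiener integrals.

Both projections are contractions. Every limit point of $N^{1/3}\|\mathsf P\tau_N\|_2/a$ is therefore within $2\eta$ of $\sqrt\gamma$. Let $\eta\to0$. □

For $x>0$ define

$$\mathcal C(x)=\tfrac52\,|\phi''(\tau^*)|\;|b|^{2/5}\,(xa^2/4)^{4/5}.$$

**Theorem 2.** Let A1–A3 hold. Every sequence of averages of orders $N=N_n\to\infty$ satisfies

$$\liminf_{n\to\infty}n^{4/5}\mathcal L(\bar\tau)\ge\mathcal C(\gamma). \tag{18}$$

If $\kappa\ne0$, then $\mathcal C(\gamma)>0$, and complete averages of order $N\sim(4b^2n/(\gamma a^2))^{3/5}$ satisfy $n^{4/5}\mathcal L(\bar\tau)\to\mathcal C(\gamma)$. If $\kappa=0$, complete averages of suitable orders have $\mathcal L(\bar\tau)=o(n^{-4/5})$.

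*Proof.* By Jensen's inequality, $E(\bar\tau-\tau^*)^6\le E\Delta^6=O(N^{-2})$. Use $|x|^3\le N^{-1/6}x^2+N^{1/2}x^6$ in (17). Since $E\bar\tau=E\tau_N$, Theorem 1 yields

$$\mathcal L(\bar\tau)=\big(\tfrac12|\phi''(\tau^*)|+o(1)\big)\big(\operatorname{Var}\bar\tau+b^2N^{-4/3}\big)+o(N^{-4/3}). \tag{19}$$

Write $\mathsf P\tau_N=\sum_{i\le N}y(O_i)$. Each $\tau(\mathcal E)$, and hence $\bar\tau$, has covariance $NEy(O_1)^2$ with $\sum_{i\le n}y(O_i)$. The Cauchy–Schwarz inequality and Lemma 3 give

$$\operatorname{Var}\bar\tau\ge\frac Nn\operatorname{Var}(\mathsf P\tau_N)=(\gamma a^2+o(1))\frac{N^{1/3}}n. \tag{20}$$

By the inequality between arithmetic and geometric means,

$$\gamma a^2\frac{N^{1/3}}n+b^2N^{-4/3}\ge5\Big(\frac{\gamma a^2}{4n}\Big)^{4/5}|b|^{2/5}, \tag{21}$$

with equality when $N^{5/3}=4b^2n/(\gamma a^2)$. This proves (18) for $\kappa\neq0$. For $\kappa=0$ it is trivial.

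The complete average is a U-statistic. Let $v_j$ be the total variance of the terms of degree $j$ in the Hoeffding decomposition of $\tau_N$ [17, Chapters 11–12]. Then

$$\operatorname{Var}\bar\tau=\sum_{j=1}^N\frac{\binom Nj}{\binom nj}v_j\le\frac Nn\operatorname{Var}(\mathsf P\tau_N)+\frac{N^2}{n^2}\operatorname{Var}\tau_N.$$

So (20) is an asymptotic equality when $N=o(n)$. This proves that the bound is attained for $\kappa\ne0$.

If $\kappa=0$ and $N\sim cn^{3/5}$, then $n^{4/5}\mathcal L(\bar\tau)\to\frac12|\phi''(\tau^*)|\gamma a^2c^{1/3}$. Let $c\to0$ sufficiently slowly. □

For disjoint samples we also obtain the exact limit on the number of solutions that can be pooled before the bias matters.

**Corollary 1.** Let A1–A3 hold with $\kappa\ne0$. Let $\bar\tau$ be the mean of $m$ solutions from independent samples of size $N$, where $m,N\to\infty$. Then

$$\sqrt m\,N^{1/3}(\bar\tau-\tau^*)\to\mathcal N(0,\mu a^2)$$

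in distribution if and only if $m=o(N^{2/3})$. Subject to $mN\le n$, the smallest possible limit of $n^{4/5}\mathcal L(\bar\tau)$ is $\mathcal C(\mu)$.

*Proof.* Theorem 1 and Lyapunov's theorem give the normal limit with centring at $E\tau_N$. Centring at $\tau^*$ adds $\sqrt m\,N^{-1/3}(b+o(1))$. For the last claim, use $\operatorname{Var}\bar\tau=\operatorname{Var}\tau_N/m$ in (19), and apply (21) with $\mu$ in place of $\gamma$. □

**Remark 1.** No other rule improves the exponent $4/5$ uniformly over a $C^2$ neighbourhood of the hazard rate. This follows from the standard two-point argument [16, Chapter 2].

Let $h=n^{-1/5}$, and let $\widetilde F$ have hazard rate $\lambda+h^2\chi((t-\tau^*)/h)$, where $\chi\in C_c^\infty$ has small $C^2$ norm and $\chi(0)>0$. For small $c>0$ we have $\phi_{\widetilde F}'\le-c'h^2$ within distance $2ch^2$ of $\tau^*$, with $c'>0$. A decision within $ch^2$ of $\tau^*$ thus loses at least a constant times $h^4$ under $\widetilde F$. Every other decision does so under $F$.

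The Kullback–Leibler divergence between the two laws of the sample is $O(nh^5)=O(1)$. Hence one of these two errors has probability bounded away from zero.

## 5. EXAMPLES

As in [18], take $A(y)=y/10$ and $B(\tau)=\tau$. With $q(t)=t\lambda(t)$ we have $\rho=10/(9q)$. In both examples below, $q$ is smooth and strictly increasing, so $\tau^*$ is the unique solution of $q=10/9$. We let $\boldsymbol T$ contain $\tau^*$ in its interior, and let $G$ satisfy A1 and A3. Formula (16) becomes

$$\kappa=\frac1{\tau^*}+\frac{q'}q-\frac{q''}{2q'}+\lambda_G. \tag{22}$$

**Example 1 (bias opposite to the asymmetry).** For Weibull lifetimes with shape $\nu$,

$$\kappa=\frac{\nu+3}{2\tau^*}+\lambda_G(\tau^*),\qquad -\frac{\phi'''}{2\phi''}=\frac{29/9-\nu}{2\tau^*}.$$

The bias is thus eventually positive for every shape and every admissible censoring, and the bound (18) is always positive. For $\nu>29/9$ the asymmetry of $\phi$ points in the opposite direction. For the value $\nu=2$ used in [18], the asymmetry accounts for $11/45$ of the leading term without censoring, and for less when $\lambda_G(\tau^*)>0$.

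Censoring multiplies the best attainable constant $\mathcal C(\gamma)$ by

$$\overline G(\tau^*)^{-4/5}\Big(1+\frac{2\tau^*\lambda_G(\tau^*)}{\nu+3}\Big)^{2/5}.$$

It therefore acts through its hazard rate at $\tau^*$ as well as through the proportion of data lost before $\tau^*$.

The simulations in [18] use scale $100$ and shape $2$, so $\tau^*=74.536$. There are three designs: no censoring, uniform censoring on $[0,250]$, and Weibull censoring with scale $80$ and shape $2$. For these, (13) gives $b=66.3$, $98.2$ and $200.4$.

| $N$ | none: formula | simulated | uniform: formula | simulated | Weibull: formula | simulated |
|---|---|---|---|---|---|---|
| 100 | 3.08 | 2.22 (0.92) | 4.56 | 3.75 (1.16) | 9.30 | 1.92 (1.14) |
| 200 | 1.94 | 0.93 (0.81) | 2.87 | 4.19 (1.00) | 5.86 | 2.68 (1.08) |
| 500 | 1.05 | 1.17 (0.55) | 1.56 | 0.70 (0.69) | 3.18 | 2.03 (0.85) |
| 1000 | 0.66 | 0.05 (0.46) | 0.98 | 0.98 (0.47) | 2.00 | 1.83 (0.66) |

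**Tab. 1.** The term $bN^{-2/3}$ and the bias computed from Table 1 of [18], with Monte Carlo standard errors.

Ten of the twelve values agree within $1.4$ standard errors. The formula clearly overshoots in the two smallest samples under Weibull censoring, where only about 9 and 19 observed failures are expected beyond $\tau^*$.

**Example 2 (censoring reverses or cancels the bias).** Let $\lambda(t)=1+t^{15}/9$, which describes accidental failures together with steep wear-out. Let the censoring be exponential with rate $\eta\ge0$, where $\eta=0$ means complete data. Then $\tau^*=1$, $q'(1)=25/9$ and $q''(1)=240/9$. By (22),

$$\kappa=\eta-1.3 .$$

The function $\phi$ does not depend on $\eta$. Yet the bias is eventually negative for $\eta<1.3$ and eventually positive for $\eta>1.3$. No property of $\phi$ alone can therefore determine its sign.

At $\eta=1.3$, Theorem 2 provides averages with loss $o(n^{-4/5})$. With complete data from the same $F$, every sequence of averages of growing order has loss at least a positive constant times $n^{-4/5}$. For this distribution, censoring improves the order of precision that averaging can attain.

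## 6. CONCLUSION

Under A1–A3, the ratio of the bias of the estimated replacement time to its variance tends to the explicit constant $\kappa$. This constant combines the asymmetry of the criterion with the growth of its local variance, and censoring adds its hazard rate. When $\kappa\ne0$, the best loss attainable by averaging over subsamples of a common growing size is asymptotically $\mathcal C(\gamma)n^{-4/5}$.

The proof depends on the representation (2). It does not cover general discontinuous costs or the long-run cost per unit time, and we leave the corresponding bias formulas open.
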